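# The Price of Reusing a Kronecker Sketch in the Graph Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph neural tangent kernel (GNTK) replaces the training of a wide graph neural network by a single kernel regression. To build this kernel faster, Jiang, Man, Song, Yu and Zhuo [JMS+22] give each $N$-node graph one $b\times N$ sketching matrix and apply it in every aggregation step. Their error analysis covers one step. From the second step on, the sketch acts on vectors that were computed from it, and the required size $b$ has been unknown.

We determine this size for Gaussian sketches and mean aggregation. For graphs of minimum degree $\Delta$ and every fixed depth $L\ge2$, the worst-case threshold is $b=N^{4/3+o(1)}/\Delta$. Above it, the sketched kernel converges to the exact one. Below it, a diagonal entry can diverge, even with only two node labels. If the sketch is redrawn at every step, the threshold is $N/\Delta$. Reuse therefore costs a factor $N^{1/3+o(1)}$. The whole factor is paid at the second step, and further steps do not raise the exponent.

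## 1 Introduction

Graph neural networks (GNNs) learn from graph data by alternating neighborhood aggregation with fully-connected layers. At infinite width their training is described by the GNTK [DHP+19], which is computed by a recursion on $N\times N$ matrices. Aggregation is the expensive part of this recursion.

The Kronecker sketching algorithm of [JMS+22] replaces the aggregation matrix $W$ by $WS^\top S$, where $S$ has $b$ rows. The same $S$ appears at every level. The running time bound of [JMS+22] holds at any depth, but their accuracy guarantee is for one aggregation and one fully-connected layer. It rests on an estimate for vectors chosen independently of $S$, and that independence is lost at the second level. We therefore ask:

> *How many rows does the sketch need when the network feeds the sketch's own output back into it?*

There are two reasons to ask. First, the answer decides when the algorithm is correct for networks with more than one level. Second, linear sketches are known to fail against adaptive adversaries [HW13], and here the adaptive queries come from an ordinary fixed computation. A priori, reuse could be free, or its cost could compound with every level.

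Neither is the case. Our contributions are as follows.

- We prove that $N^{4/3+o(1)}/\Delta$ rows suffice at every fixed depth, for every graph of minimum degree $\Delta$ (Theorem 5.1).
- We prove a matching lower bound at every depth $L\ge2$ (Theorem 5.2). For dense graphs the threshold is $N^{1/3+o(1)}$. When $\Delta=O(N^{1/3})$, the regime $b=o(N)$ lies entirely below the threshold.
- We show that the threshold for fresh sketches is $N/\Delta$ (Theorem 5.3), so the extra factor is due to reuse alone.

## 2 Related work

**Sketching.** Hardt and Woodruff [HW13] break linear sketches with polynomially many designed queries. Lacotte and Pilanci [LP19] compare fixed and refreshed sketches for least squares, where the iteration is linear. In our setting the cost of reuse comes from the jump in the derivative of ReLU.

**Graph neural networks and tangent kernels.** The neural tangent kernel is due to [JGH18] and its graph version to [DHP+19]. Zandieh et al. [ZHA+21] approximate deep tangent kernels by sketching the feature dimension, and Sketch-GNN [DRA+22] sketches the node dimension of finite networks. These are different algorithms, and we make no claim about their complexity. For the Kronecker-sketched GNTK, we know of no earlier guarantee beyond one level and no earlier lower bound.

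**Iterations with one random matrix.** The bias caused by reusing a Gaussian matrix is the Onsager term of approximate message passing [BM11]. Han [Han24] gives an entrywise theory for smooth nonlinearities, and [LAP26] treats the contribution of jumps. Those works normalize the matrix to have bounded spectral norm, whereas $WS^\top S$ has norm at least of order $\sqrt{N/b}$. Our Lemma A.2 is a Gaussian matrix version of an inequality of Bousquet, Klochkov and Zhivotovskiy [BKZ20]. We use their dyadic proof, which builds on [FV19].

**Notations.** We write $\|\cdot\|$ for the Hilbert norm of a vector and the spectral norm of a matrix. An *array* $Y=(Y_v)_{v\in[N]}$ assigns a vector or a matrix to each node, and $\|Y\|_\infty=\max_v\|Y_v\|$. An $N\times N$ matrix $P$ acts by $(PY)_u=\sum_vP_{uv}Y_v$. A *contraction* is a deterministic $N\times N$ matrix whose absolute row sums are at most $1$. We let $\phi(z)=\max\{z,0\}$ and $\dot\phi(z)=\mathbf 1[z\ge0]$.

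## 3 Preliminaries

The network has $L$ Aggregate operations, each followed by $R$ fully-connected layers. The degree $d_u$ of a node counts the node itself. We use the mean scaling $c_u=1/d_u$, one of the choices in [DHP+19, JMS+22]. Thus row $u$ of $W$ is the uniform distribution $w_u$ on the closed neighborhood of $u$.

As in [JMS+22, Appendix B.3], the sketch $S\in\mathbb R^{b\times N}$ is Gaussian. Its entries are independent $\mathcal N(0,1/b)$ variables, and its columns are $s_v$. We set
$$M=WS^\top S,\qquad Q=M-W.$$

**Assumption 3.1.**

1. **Degrees.** Every node has $d_u\ge\Delta$.
2. **Features.** The input array $H=(h_u)$ has $\|H\|_\infty\le1$, and some unit vector $e$ has $\langle e,h_u\rangle\ge c_0>0$ for all $u$.

Part 2 holds for one-hot labels from a fixed alphabet. We treat $L,R,c_0$ as constants, on which all other constants may depend. Two parameters govern the error:
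$$\varepsilon=\Big(\frac N{b\Delta}\Big)^{1/2},\qquad \eta=\frac N{(b\Delta)^{3/4}}=(\varepsilon^3\sqrt N)^{1/2}.$$

## 4 The sketched GNTK revisited

It is convenient to write the kernel recursion as a feature map. Let $\omega$ be a standard Gaussian vector (an isonormal process in infinite dimension). Define two elements of $L^2(\omega)$:
$$\Phi(x)=\sqrt2\,\phi(\langle\omega,x\rangle),\qquad \dot\Phi(x)=\sqrt2\,\dot\phi(\langle\omega,x\rangle).$$
Number the layers $l=1,\dots,T$, where $T=LR$, and start from $X^0=\psi^0=H$.

**Aggregate operation.** Let $M_l=M$ if $R$ divides $l-1$, and $M_l=I$ otherwise. Set $x^l=M_lX^{l-1}$.

**Combine operation.** Set
$$X^l_v=\Phi(x^l_v),\qquad \psi^l_v=\big(\dot\Phi(x^l_v)\otimes(M_l\psi^{l-1})_v\big)\oplus X^l_v.$$

**ReadOut operation.** Set $\widetilde\Psi(G)=\frac1N\sum_v\psi^T_v$.

The inner products of the $X^l_v$ and of the $\psi^l_v$ obey the recursions for $\widetilde\Sigma$ and $\widetilde K$ in [JMS+22]. Hence $\widetilde{\mathsf K}(G,G')=\langle\widetilde\Psi(G),\widetilde\Psi(G')\rangle$ is their kernel divided by the two node counts. Replacing $M$ by $W$ gives the exact objects $\bar x^l,\bar X^l,\bar\psi^l,\Psi$ and $\mathsf K$.

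The map $\Phi$ is $1$-Lipschitz and preserves norms. The inner product of $\Phi(x)$ with the constant function $1$ is $\|x\|/\sqrt\pi$. By induction,
$$c_0\pi^{-T/2}\le\|\bar x^l_v\|\le1,\qquad \|\Psi\|^2\le T+1.\tag{1}$$

## 5 The sketch size of iterative sketching

### 5.1 Error analysis

**Theorem 5.1 (Main theorem, upper bound).** *Let Assumption 3.1 hold and let $N^{4/3}/\Delta\le b\le N^2$. For all fixed $\gamma,\kappa>0$ and all large $N$, with probability at least $1-N^{-\kappa}$,*
$$\|\widetilde\Psi-\Psi\|\le N^\gamma(\sqrt\varepsilon+\eta).$$

*Proof sketch.* There are two bounds on the error $QY$ of an adaptive query $Y$. The first is $\varepsilon$ times the size of $Y$, plus $\varepsilon^2$ times its sensitivity to $S$. The second, from Cauchy–Schwarz, is $\varepsilon\sqrt N$ times the size of $Y$.

The nonsmooth part of $\dot\Phi$ splits into pieces of size $1/\Lambda$ and sensitivity $\Lambda$. The two bounds become $\varepsilon^2\Lambda$ and $\varepsilon\sqrt N/\Lambda$, whose geometric mean is $\eta$.

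The difficulty is that the resulting error is itself very sensitive to $S$, so this argument cannot simply be iterated. We write each error as an array of controlled sensitivity times one arbitrary vector. We then show that the size of the error times the norm of that vector contracts. The full proof is in Appendix C.

**Theorem 5.2 (Main theorem, lower bound).** *Let $L\ge2$. There are $C,c>0$ such that the following holds whenever $\Delta\le N/8$ and $CN/\Delta\le b\le N/C$. Some graph with two one-hot labels and all degrees at least $\Delta$ has, with probability at least $0.9$,*
$$\|\widetilde\Psi-\Psi\|\ge c\,\eta.$$

*Proof sketch.* Take $\Omega(N)$ nonadjacent nodes with the same neighbors. Their first-layer values differ only through their own columns $s_v$. A neuron whose threshold falls inside this cluster sorts the nodes by one coordinate of $s_v$. The next application of $S$ adds these coordinates without cancellation.

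With $\tau=(b\Delta)^{-1/2}$, such neurons have probability of order $\tau$ and output of order $N\tau$. Their energy is $N^2\tau^3=\eta^2$. The full proof is in Appendix D.

**Theorem 5.3 (Fresh sketches).** *Suppose each Aggregate operation uses an independent sketch. Under Assumption 3.1, if $b\ge N/\Delta$ then $\mathbb E\|\widetilde\Psi-\Psi\|=O(\sqrt\varepsilon)$. Conversely, for $\Delta\le N/8$ and any $b$, some graph satisfying the assumption has $\mathbb E\|\widetilde\Psi-\Psi\|\ge c\varepsilon-1$.*

The proof is in Appendix E.

### 5.2 Consequences for the kernel matrix

**Corollary 5.4.**

1. *Fix $\gamma\in(0,1/2]$ and let $b=\lceil N^{4/3+\gamma}/\Delta\rceil$. Take $n\le\mathrm{poly}(N)$ graphs on $N$ nodes satisfying Assumption 3.1. With high probability, every entry of $\widetilde{\mathsf K}-\mathsf K$ is $O(N^{-1/12}+N^{-\gamma/2})$.*
2. *Let $L\ge2$, $\Delta\le N/8$ and $16C\le b\le N/C$. If $b=o(N^{4/3}/\Delta)$, there are graphs satisfying the assumption for which $\mathsf K(G,G)\le T+1$, while $\widetilde{\mathsf K}(G,G)$ exceeds any fixed bound with probability at least $0.9$ for large $N$.*

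*Proof.* Part 1 follows from Theorem 5.1 with exponent $\gamma/4$, Eq. (1) and a union bound. For Part 2, apply Theorem 5.2 with $\max\{\Delta,\lceil CN/b\rceil\}$ in place of $\Delta$. The corresponding $\eta$ tends to infinity. ∎

Let $\mathcal T_{\rm mat}$ denote rectangular matrix multiplication time and $d$ the feature dimension. By [JMS+22, Theorem 5.3], the matrix in Part 1 is built in time $O(n^2)(\mathcal T_{\rm mat}(N,N,d)+\mathcal T_{\rm mat}(N,N,b))$. Part 2 rules out both entrywise and spectral approximation below the threshold.

## 6 Conclusion

Reusing one Kronecker sketch multiplies the required number of rows by $N^{1/3+o(1)}$ at every fixed depth $L\ge2$. Redrawing the sketch removes this factor and leaves the asymptotic cost of a level unchanged.

Our results are for Gaussian sketches and mean aggregation, and we do not treat AMS sketches. The divergence we exhibit is on the diagonal of the kernel matrix, so off-diagonal entries alone may need fewer rows.

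# Appendix

Section A collects probability tools, and Section B bounds the error of one adaptive query. Sections C, D and E prove Theorems 5.1, 5.2 and 5.3.

## A Preliminaries

We write $X\prec a$ if $\|X\|_{L^p}\le C_{p,\gamma}N^\gamma a$ for all $p\ge1$ and $\gamma>0$. This relation is preserved by products, by conditional expectations, by sums of polylogarithmically many terms, and by maxima of polynomially many terms. It implies $X\le N^\gamma a$ with *overwhelming probability*, meaning outside an event of probability smaller than any fixed power of $1/N$.

Every function that we differentiate is locally Lipschitz, and both it and its gradient grow at most polynomially. Derivatives are taken almost everywhere. All matrices in $\prec$ estimates have dimensions $N^{O(1)}$.

**Fact A.1.** *Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^N$.*

1. *[Tro15] For fixed matrices $A_v$, $\|\sum_vg_vA_v\|\prec(\sum_v\|A_v\|^2)^{1/2}$.*
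2. *[Pis86] For $F$ with values in a normed space, $\|F-\mathbb EF\|_{L^p}\le\frac\pi2\|\sum_ag'_a\,\partial F/\partial g_a\|_{L^p}$.*
3. *[Nua06] For Hilbert-valued $F_v$,*
$$\mathbb E\Big\|\sum_v\Big(g_vF_v-\frac{\partial F_v}{\partial g_v}\Big)\Big\|^2\le\sum_v\mathbb E\|F_v\|^2+\sum_{v,a}\mathbb E\Big\|\frac{\partial F_v}{\partial g_a}\Big\|^2.$$
4. *[Nua06] Hilbert-valued Gaussian polynomials of bounded degree have comparable $L^2$ and $L^4$ norms.*
5. *[DS01] If $b\le N/16$, then with probability $1-e^{-\Omega(N)}$, all $\theta$ satisfy $\|S^\top\theta\|\ge\frac12\sqrt{N/b}\,\|\theta\|$.*

**Lemma A.2 (After [BKZ20]).** *Let $F_v$ be matrix functions of $g$ and of further independent randomness. If $\max_v\|F_v\|\prec A$ and $\max_{v,a}\|\partial F_v/\partial g_a\|\prec B$, then*
$$\Big\|\sum_vg_vF_v\Big\|\prec\sqrt NA+NB.$$

*Proof.* Let $\mathbb E_I$ integrate out the coordinates in $I\subseteq[N]$. Parts 1 and 2 of Fact A.1 give $\|F_v-\mathbb E_IF_v\|\prec\sqrt{|I|}B$.

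Halve $[N]$ repeatedly down to singletons, and let $I^+$ be the parent of a block $I$. Telescoping gives
$$\sum_vg_vF_v=\sum_vg_v\mathbb E_{[N]}F_v+\sum_{I\ne[N]}\sum_{v\in I}g_v(\mathbb E_I-\mathbb E_{I^+})F_v+\sum_vg_v(F_v-\mathbb E_{\{v\}}F_v).$$
The first sum is $\prec\sqrt NA$ by Part 1, and the last is $\prec NB$.

In block $I$, the coefficients are independent of $(g_v)_{v\in I}$ and have norm $\prec\sqrt{|I|}B$. By Part 1 the block contributes $\prec|I|B$. The block sizes add up to $O(N\log N)$, so the triangle inequality in $L^p$ finishes the proof. ∎

## B Error of one adaptive query

For nodes $u,a$ and a function $Y$ of $S$, define
$$\partial_{u,a}Y=\Delta\cdot\frac{d}{dz}Y(S+z\,Sw_ue_a^\top)\Big|_{z=0}.$$
We write $\partial$ for any of these derivatives, and bounds on $\partial Y$ are uniform in $u,a$. Differentiating $M=WS^\top S$ gives
$$\partial M=\partial Q=E_1M+ME_2,\qquad E_1=\Delta We_ae_u^\top,\quad E_2=\Delta w_ue_a^\top.\tag{2}$$
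The entries of $W$ are at most $1/\Delta$, so $E_1$ and $E_2$ are contractions.

**Lemma B.1 (Adaptive query).** *If $\|Y\|_\infty\prec A$ and $\|\partial Y\|_\infty\prec B$, then $\|QY\|_\infty\prec\varepsilon A+\varepsilon^2B$.*

*Proof.* Fix $u$, and set $w=w_u$, $t=Sw$, $\rho=t/\|t\|$ and $\Pi=I-ww^\top/\|w\|^2$. The absolute row sums of $\Pi$ are at most $2$.

The matrix $S\Pi$ is independent of $t$. We can therefore write $S=S_0+b^{-1/2}\rho g^\top\Pi$, where $g$ is standard Gaussian and independent of $S_0=S-\rho\rho^\top S\Pi$. Note that $t=S_0w$. Expanding $(MY)_u=t^\top SY$ gives
$$(QY)_u=\Big(\frac{\|t\|^2}{\|w\|^2}-1\Big)(WY)_u+\sum_vg_vF_v,\qquad F_v=\frac{\|t\|}{\sqrt b}(\Pi Y)_v.\tag{3}$$
By the chain rule,
$$\frac{\partial F_v}{\partial g_a}=\frac1{b\Delta}\sum_{a'}\Pi_{aa'}(\Pi\,\partial_{u,a'}Y)_v.\tag{4}$$
In every $L^p$, the first coefficient in Eq. (3) is $O(b^{-1/2})=O(\varepsilon)$, and $\|t\|=O(\Delta^{-1/2})$. Lemma A.2 bounds the Gaussian sum by $\sqrt{N/(b\Delta)}\,A+NB/(b\Delta)$. ∎

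The lower bound needs a version for linear iterations with no $N^\gamma$ loss.

**Lemma B.2 (Linear iterations).** *Let $\varepsilon\le1$, and let $Y$ be a deterministic vector array with $\|Y\|_\infty\le1$. Let $P$ be a product of contractions and $k$ copies of $M$, and obtain $P_0$ by replacing each $M$ by $W$. Then every entry of $(P-P_0)Y$ has $L^2$ norm $O_k(\varepsilon)$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $P=EMP'$ with $E$ a contraction, and let $Y'=P'Y$.

By Eq. (2) and the induction hypothesis, the entries of $Y'$ and $\partial Y'$ are $O_k(1)$ in $L^2$. By Part 4 of Fact A.1 the same holds in $L^4$. Eqs. (3) and (4), Hölder's inequality and Part 3 of Fact A.1 show that the entries of $QY'$ are $O_k(\varepsilon+\varepsilon^2)$ in $L^2$. Finally,
$$(P-P_0)Y=EQY'+EW(P'-P_0')Y.\qquad∎$$

## C Proof of the upper bound

Throughout this section, $\eta\le1$ and $N^{-1}\le\varepsilon\le N^{-1/6}$.

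### C.1 Reduction to polynomial width

Lemma B.1 requires matrices of polynomial size, so we first discretize $\omega$. Let $J$ be a large constant depending on $T$, and let $\delta$ be a small enough fixed power of $1/N$.

In dimension $k$ there are $m=\mathrm{poly}(k,1/\delta)$ vectors $\omega_i$ such that
$$\Big|\frac1m\sum_i\mathbf 1_E(\omega_i)p(\omega_i)-\mathbb E[\mathbf 1_E(\omega)p(\omega)]\Big|\le\delta.\tag{5}$$
Here $E$ ranges over intersections of at most two affine halfspaces, and $p$ over products of at most $2J+2$ unit linear forms. To see this, sample the $\omega_i$ independently. The sets $E$ have VC dimension $O(k)$, so for one monomial $p$ the expected supremum of the error is $O_J(\sqrt{k/m})$ [VW96]. Now sum over the $k^{O(J)}$ monomials.

Fix such vectors for each layer, and replace $L^2(\omega)$ by $L^2$ of their empirical measure. The inputs span at most $N$ dimensions, so all widths are $N^{O(1)}$.

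This changes the result negligibly. In both models, the Gram matrices of the sketched and exact node vectors follow the same recursion, up to an error $N^{O(1)}\delta$ per layer. Suppose the absolute row sums of $M$ are at most $N$ and the norms of the $x^l_v$ stay between positive constants. Then each step of the recursion is $\frac12$-Hölder with constant $N^{O(1)}$. For small enough $\delta$, the two values of $\|\widetilde\Psi-\Psi\|^2$ differ by at most $N^{-2}$.

Below we prove that both conditions hold with overwhelming probability in the discretized model. The same comparison for the exact network preserves Eq. (1) up to a factor $2$. From now on we work in the discretized model.

**Gates.** A *gate* $D(x)$ is either of the linear maps
$$y\mapsto\sqrt{2/m}\,\big(\dot\phi(\langle\omega_i,x\rangle)\langle\omega_i,y\rangle\big)_i,\qquad y\mapsto\sqrt{2/m}\,\big(\dot\phi(\langle\omega_i,x\rangle)\,y\big)_i.$$
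The first, the *derivative gate*, is the derivative of $\Phi$ and satisfies $D(x)x=\Phi(x)$. The second, the *tensor gate*, is $y\mapsto\dot\Phi(x)\otimes y$. Gates act on arrays node by node.

Let $\phi_r$ be the convolution of $\phi$ with a fixed smooth even probability density, rescaled to $[-r,r]$. Define $\Phi_r$ and $D_r$ using $\phi_r$ and $\phi_r'$. All gates have norm $O(1)$, and
$$\|\Phi_r(x)-\Phi(x')\|=O(\|x-x'\|+r).$$
If $\|x\|=\Omega(1)$, $N^{-T-4}\le r\le1$ and $1\le j\le J$, then
$$\|D(x)-D_r(x)\|=O(r^{1/2}),\qquad\|\nabla^jD_r(x)\|=O(r^{1/2-j}),\tag{6}$$
where the second norm is that of a multilinear map.

Indeed, $\dot\phi-\phi_r'$ and $r^j\phi_r^{(j+1)}$ are bounded and supported on $[-r,r]$. A product of boundedly many squared unit linear forms has Gaussian integral $O(r)$ over the slab $|\langle\omega,x\rangle|\le r$. Eq. (5) transfers this bound to the $\omega_i$.

For arbitrary $x$, the norms in Eq. (6) are $N^{O(1)}$. So Eq. (6) can be used in $\prec$ estimates whenever $\|x\|=\Omega(1)$ with overwhelming probability.

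### C.2 The smoothed network

Fix $r=\varepsilon^2$. Let $\hat X^0=H$, $\hat x^l=M_l\hat X^{l-1}$ and $\hat X^l=\Phi_r(\hat x^l)$.

For any dimension $k\le N^{O(1)}$, let $\mathbf I$ be the array whose $v$-th entry is the $v$-th coordinate projection $(\mathbb R^k)^N\to\mathbb R^k$. Put $Z=Q\mathbf I/\varepsilon$. Lemma B.1 gives $\|Z\|_\infty\prec1$. For every vector array $y$,
$$(Qy)_v=\varepsilon Z_v\,\mathrm{vec}(y),\qquad\|\mathrm{vec}(y)\|\le\sqrt N\|y\|_\infty.\tag{7}$$
In particular, the absolute row sums of $Q$ and $M$ are $\prec\sqrt N$.

**Definition C.1 (Smooth arrays).** An array is *smooth* if it is built by boundedly many applications of the following rules. The rules also assign it a *height*.

1. A deterministic array with $\|Y\|_\infty\le1$ has height $0$. The array $Z$ has height $1$, and $\hat X^l$ has height $l$.
2. A sum has the larger height of its terms. Multiplying by a contraction preserves height, and multiplying by $M$ adds one.
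3. Let $Y$ be smooth, and let $a^1,\dots,a^j$ be smooth vector arrays. Put $\theta_0=1$ and $\theta_j=r^{j-1/2}$ for $j\ge1$. Then
$$v\mapsto\theta_j\,\nabla^jD_r(\hat x^l_v)[a^1_v,\dots,a^j_v]\,Y_v$$
is smooth. Its height is the maximum of $l$ and the heights of its ingredients.

**Lemma C.2.** *Every smooth array has $\|Y\|_\infty\prec1$. Moreover, $\|\partial\hat x^l\|_\infty\prec1$ and $\|\hat x^l-\bar x^l\|_\infty\prec\varepsilon$.*

*Proof.* **Closure under differentiation.** We have
$$\partial\hat x^l=(\partial M_l)\hat X^{l-1}+M_l\,\partial\hat X^{l-1},\qquad\partial\hat X^l=D_r(\hat x^l)\,\partial\hat x^l.$$
By Eq. (2), both arrays are smooth of height at most $l$.

It follows that if $Y$ is smooth, then $r\,\partial Y$ is smooth of no greater height. For Rule 1, use $r\,\partial Z=\varepsilon(E_1M+ME_2)\mathbf I$. For Rule 2, use Eq. (2). For Rule 3, use the product rule and $r\theta_j\le\theta_{j+1}$.

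**Induction on height.** Height $0$ is immediate. Suppose the claims hold for heights and layers below $k$. If $Y$ has height below $k$, then $\|Y\|_\infty\prec1$ and $\|\partial Y\|_\infty\prec\varepsilon^{-2}$. Lemma B.1 gives $\|MY\|_\infty\prec1$.

If $k\le T$ and $M_k=M$, then
$$\hat x^k-\bar x^k=Q\hat X^{k-1}+W(\hat X^{k-1}-\bar X^{k-1}).$$
Both $\hat X^{k-1}$ and $\partial\hat X^{k-1}$ are $\prec1$, so Lemma B.1 bounds the first term by $\prec\varepsilon$. The second term is $\prec\varepsilon$ by induction. The case $M_k=I$ follows directly from the induction hypothesis.

Hence $\|\hat X^k\|_\infty\prec1$, and $\|\hat x^k_v\|=\Omega(1)$ with overwhelming probability. By Eq. (6), Rule 3 preserves the bound $\prec1$ at layers up to $k$. This covers all arrays of height $k$.

Each descent in height uses one more derivative. The arrays needed below have height $O(T)$ and involve at most first derivatives of gates, so a constant $J$ suffices. ∎

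A *smooth word* is a bounded product of contractions, copies of $Q$ and gates $D_r(\hat x^l)$.

**Corollary C.3.** *Let $\sigma$ be a smooth word and let $Y\in\{H,Z\}$. Then*
$$\|\sigma Y\|_\infty\prec1,\qquad\|\partial(\sigma Y)\|_\infty\prec\varepsilon^{-1},\qquad\|Q\sigma Y\|_\infty\prec\varepsilon.$$

*Proof.* Since $\theta_1=\varepsilon$ and $\varepsilon\,\partial Z$ is smooth, both $\sigma Y$ and $\varepsilon\,\partial(\sigma Y)$ are smooth. Apply Lemma C.2 and then Lemma B.1. ∎

### C.3 Products with the true gates

An *$l$-chain* is a product of contractions, at most $T$ copies of $M$, and at most $T$ gates $D(x^j)$ with $j\le l$.

**Lemma C.4 (Errors do not compound).** *Suppose that*
$$\|\partial x^j\|_\infty\prec1\quad\text{and}\quad\|x^j-\hat x^j\|_\infty\prec\varepsilon^2\qquad\text{for all }j\le l.\tag{8}$$
*Let $P$ be an $l$-chain. Obtain $P_0$ by replacing each factor $M$ by $W$ and keeping the gates. Then $\|(P-P_0)H\|_\infty\prec\varepsilon+\eta$. In particular, $\|PH\|_\infty\prec1$.*

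*Proof.* **Split the gates.** Let $r_i=4^{-i}r$, and let $i_*=O(\log N)$ be the last index with $r_i\ge N^{-T-4}$. Dropping the layer index,
$$D(x)=D_r(\hat x)+\big[D_r(x)-D_r(\hat x)\big]+\sum_{i=1}^{i_*}\big[D_{r_i}(x)-D_{r_{i-1}}(x)\big]+\big[D(x)-D_{r_{i_*}}(x)\big].$$
The last bracket is $\prec N^{-T/2-2}$. By the row sum bound after Eq. (7), all terms containing it contribute $\prec N^{-2}$, and we discard them.

By Eqs. (6) and (8), every other bracket $\Gamma$ has a *scale* $\Lambda\ge1/\varepsilon$ such that
$$\|\Gamma\|_\infty\prec1/\Lambda,\qquad\|\partial\Gamma\|_\infty\prec\Lambda.$$
The scale is $1/\varepsilon$ for the first bracket and $r_i^{-1/2}$ for the others.

**Expand the product.** Substitute this decomposition and $M=W+Q$. Then $(P-P_0)H$ becomes a sum of polylogarithmically many terms
$$K_k(QK_{k-1})\cdots(QK_0)H,\qquad k\ge1,\tag{9}$$
where each $K_i$ is a product of contractions and gate pieces. The factor $K_k$ increases $\|\cdot\|_\infty$ by at most a constant factor, so we omit it.

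Call $K_i$ *rough* if it contains a bracket. If $K$ is rough and $\Lambda$ is its largest scale, the product rule gives the implication
$$\|B\|_\infty\prec1,\ \ \|\partial B\|_\infty\prec\varepsilon^{-2}\quad\Longrightarrow\quad\|KB\|_\infty\prec1/\Lambda,\ \ \|\partial(KB)\|_\infty\prec\Lambda.$$
Here we used $\varepsilon^{-2}/\Lambda\le\Lambda$. For such an array $B$, Lemma B.1 gives
$$\|QKB\|_\infty\prec\varepsilon/\Lambda+\varepsilon^2\Lambda\le2\varepsilon^2\Lambda.\tag{10}$$

**The invariant.** Say that a vector array $y$ has *type* $(\alpha,A)$ if $\|y\|_\infty\prec\alpha$ and $y_v=B_v\xi$ for all $v$, where
$$\|B\|_\infty\prec1,\qquad\|\partial B\|_\infty\prec\varepsilon^{-2},\qquad\|\xi\|\prec A.$$
The vector $\xi$ is shared by all nodes and may depend on $S$ in any way. We may always take $\alpha\le A$.

Read Eq. (9) from right to left. It starts with $\sigma H$ for a smooth word $\sigma$, which has type $(1,1)$ by Corollary C.3. The remaining factors form groups $QK$ or $Q\sigma QK$, with $K$ rough and $\sigma$ a smooth word. We show that each group turns type $(\alpha,A)$ into a type $(\alpha',A')$ with
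$$\alpha'A'\le\eta^2\alpha A.$$

*Group $QK$.* Since $QKy=(QKB)\xi$, Eq. (10) allows $\alpha'=\varepsilon^2\Lambda A$. By Eq. (7), we also have $QKy=Z\,(\varepsilon\,\mathrm{vec}(Ky))$, which allows $A'=\varepsilon\sqrt N\alpha/\Lambda$. The scale cancels in the product:
$$\alpha'A'=\varepsilon^3\sqrt N\,\alpha A=\eta^2\alpha A.$$

*Group $Q\sigma QK$.* By Eq. (7),
$$Q\sigma QKy=\big(\varepsilon^{-1}Q\sigma Z\big)\big(\varepsilon^2\,\mathrm{vec}(Ky)\big).$$
The first factor is an admissible array $B$ by Corollary C.3. So we may take
$$\alpha'=A'=\varepsilon^2\sqrt N\alpha/\Lambda\le\eta^2\alpha,$$
where the last step uses $\Lambda\ge1/\varepsilon$. Then $\alpha'A'\le\eta^4\alpha^2\le\eta^2\alpha A$.

**Combine.** A term with at least one group has a type with $\alpha^2\le\alpha A\le\eta^2$, so it is $\prec\eta$. A term with no group has the form $Q\sigma H$, and it is $\prec\varepsilon$ by Corollary C.3. ∎

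### C.4 Proof of Theorem 5.1

**Verify Eq. (8).** We use induction on $l$, the case $l=0$ being vacuous. With derivative gates,
$$X^l=D(x^l)M_l\cdots D(x^1)M_1H,\qquad\partial x^{l+1}=(\partial M_{l+1})X^l+M_{l+1}D(x^l)\,\partial x^l.$$
Unrolling the second identity and using Eq. (2), we see that $\partial x^{l+1}$ is a sum of at most $2T$ $l$-chains applied to $H$. Lemma C.4 gives $\|\partial x^{l+1}\|_\infty\prec1$.

Next, $X^l-\hat X^l$ is $\prec\varepsilon^2$, and its derivative is $\prec1$. Lemma B.1 shows that $x^{l+1}-\hat x^{l+1}=M_{l+1}(X^l-\hat X^l)$ is $\prec\varepsilon^2$.

Thus Eq. (8) holds for all layers, and $\|x^l-\bar x^l\|_\infty\prec\varepsilon$. Together with the row sum bound, this also verifies the two conditions of Section C.1.

**Compare the feature maps.** Each of the $T+1$ direct summands of $\psi^T$ is a chain applied to $H$. The chain has derivative gates up to some layer and tensor gates afterwards. By Lemma C.4, replacing its factors $M$ by $W$ costs $\prec\varepsilon+\eta$.

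Eq. (6) with smoothing radius $\varepsilon$ gives $\|D(x^l_v)-D(\bar x^l_v)\|\prec\sqrt\varepsilon$. Replacing the gates one at a time by the exact gates therefore costs $\prec\sqrt\varepsilon$. We obtain
$$\|\psi^T-\bar\psi^T\|_\infty\prec\sqrt\varepsilon+\eta.$$
Averaging over the nodes and applying Markov's inequality proves the theorem. ∎

## D Proof of the lower bound

Here $O(\cdot)$ hides constants that do not depend on the constant $C$ of Theorem 5.2. Taking $C$ large makes $\varepsilon$, $b/N$ and $1/b$ as small as we need.

**The graph.** Let $k=\lceil N/(4\Delta)\rceil$. There are four sets of nodes:

- $U_1$ and $U_2$ are cliques of size $\Delta$.
- $V_2$ is a disjoint union of $k$ cliques of size $\Delta$.
- $V_1$ is an independent set containing the remaining nodes, so $|V_1|\ge3N/8$.

Join $U_1$ completely to $V_1$, and $U_2$ completely to $V_2$. Give the nodes of $U_2$ the feature $(0,1)$, and all other nodes the feature $(1,0)$.

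Write $x_v=(x_{v1},x_{v2})$ for $x^1_v$. Its exact value $\bar x_v$ is $(1,0)$ on $V_1$ and $(\frac12,\frac12)$ on $V_2$. Define
$$q^\top=\mathbf 1^\top M^{L-1}/N,\qquad\bar q^\top=\mathbf 1^\top W^{L-1}/N.$$

Consider the walk with transition matrix $W$ and a uniform start. Its next step lies in $U_2$ with probability $1/2$ from $V_2$, and with probability at most $1/2$ from $U_2$. So $V_2$ always holds at least half the mass of its component, and that component has mass at least $1/4$. Since $L\ge2$, this gives $\bar q^\top\mathbf 1_{U_2}\ge1/16$.

**Reduce to one scalar function.** Almost surely all $x^l_v$ are nonzero. Indeed, the projection of $\Phi(x)$ onto linear functions of $\omega$ is $\langle\omega,x\rangle/\sqrt2$. Hence some linear image of $x^l_v$ equals $(M^jH)_v$ for some $j$, and this is a nonzero polynomial in $S$.

Consider the first direct summand of $\psi^T$, in which all gates are tensor gates. Pair each factor $\dot\Phi(x^l_v)$ with $l\ge2$ with the constant function $1$, which gives $1/\sqrt2$. Pair the factor in $\mathbb R^2$ with $(1,-1)/\sqrt2$. These pairings do not increase norms.

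What remains is a function of the first-layer neuron $\omega$. For $\omega$ in direction $(-z,1)$, its average over the nodes is $2^{-(T-1)/2}f(z)$, where
$$f(z)=\sum_vq_v(x_{v1}-x_{v2})\chi_v,\qquad\chi_v=\mathbf 1[x_{v2}\ge zx_{v1}].$$
The exact counterpart $\bar f$ satisfies $|\bar f|\le1$. The direction of $\omega$ is uniform, so
$$\|\widetilde\Psi-\Psi\|^2\ge\frac{2^{1-T}}{4\pi}\int_{-1}^1(f-\bar f)^2\,dz.\tag{11}$$

**A good event.** Let $p_1=S\mathbf 1_{[N]\setminus U_2}$ and $p_2=S\mathbf 1_{U_2}$. Let $\bar s$ and $(\mu_1,\mu_2)$ be the averages of $s_v$ and $x_v$ over $V_1$. With probability at least $0.99$, all of the following hold.

1. $\|q\|=O(\varepsilon)$ and $\sum_v\|x_v-\bar x_v\|^2=O(\varepsilon^2N)$. In particular, $\mu_1=1+O(\varepsilon)$.
2. $(q-\bar q)^\top\mathbf 1_F=O(\varepsilon)$ for $F=U_1$, $U_2$ and $[N]\setminus U_2$.
3. $q=S^\top\theta$ for a vector $\theta$ with $\|\theta\|=O(\Delta^{-1/2})$.
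4. $\|p_1\|\le2\sqrt N$, $\ \|p_2\|/\sqrt\Delta\in[0.9,1.1]$ and $\mu_2=O(b^{-1/2})$.

Items 1 and 2 follow from Lemma B.2, applied to the arrays $(e_v)_v$, $H$ and $\mathbf 1_F$, together with $\|\bar q\|\le\Delta^{-1/2}\le\varepsilon$. For Item 3, $q$ lies in the range of $S^\top$ because $L\ge2$, and Part 5 of Fact A.1 applies.

In Item 4, the first two bounds are Gaussian norm concentration. The last holds because $\mu_2=\langle p_2,S\mathbf 1_{U_1}+\bar s\rangle/(\Delta+1)$ pairs independent Gaussian vectors and has second moment at most $1/b$.

On this event, replace $x_{v1}-x_{v2}$ in $f$ by its exact value. By Cauchy–Schwarz this costs $O(\varepsilon^2\sqrt N)$. The exact value is $1$ on $V_1$ and $0$ on $V_2$. On each of $U_1$ and $U_2$, both $x_v$ and $\bar x_v$ are constant, so these sets contribute $O(1)$ by Item 2. Uniformly in $z$,
$$f(z)-\bar f(z)=\Big\langle\theta,\sum_{v\in V_1}\chi_vs_v\Big\rangle+O(1+\varepsilon^2\sqrt N).\tag{12}$$

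**Neurons that read the sketch.** Let $\tau=(b\Delta)^{-1/2}$, fix $y\in[0,\tau/8]$, and put
$$z=\mu_2/\mu_1+y,\qquad\nu=p_2-zp_1.$$
On the good event, $z=O(b^{-1/2})$ and $\|zp_1\|=O(\varepsilon\sqrt\Delta)$. Therefore
$$\tfrac12\sqrt\Delta\le\|\nu\|\le2\sqrt\Delta,\qquad\langle\theta,\nu\rangle=q^\top\mathbf 1_{U_2}-z\,q^\top\mathbf 1_{[N]\setminus U_2}\ge\tfrac1{20}.\tag{13}$$
For $v\in V_1$,
$$(\Delta+1)(x_{v2}-zx_{v1})=\langle S\mathbf 1_{U_1}+s_v,\nu\rangle=\langle s_v-\bar s,\nu\rangle-(\Delta+1)\mu_1y.$$
Thus $\chi_v=\mathbf 1[g_v\ge\lambda]$, where
$$g_v=\sqrt b\,\langle s_v-\bar s,\nu\rangle/\|\nu\|,\qquad\lambda=\sqrt b\,(\Delta+1)\mu_1y/\|\nu\|.$$
On the good event, $\lambda\in[0,1]$.

Now condition only on $\bar s$ and the columns outside $V_1$. This fixes $\nu$ and $\lambda$ and leaves the law of $(s_v-\bar s)_{v\in V_1}$ unchanged. The $g_v$ are distributed as independent standard Gaussians minus their average. They are independent of the components of $s_v-\bar s$ orthogonal to $\nu$. Hence
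$$\sum_{v\in V_1}\chi_vs_v=\frac{\sum_{v\in V_1}\chi_vg_v}{\sqrt b}\cdot\frac\nu{\|\nu\|}+\zeta,\qquad\mathbb E\|\zeta\|^2=O(N).\tag{14}$$
Here $\zeta$ is the sum of $(\sum_{v\in V_1}\chi_v)\bar s$ and the orthogonal components. Each of these two parts has second moment at most $|V_1|$.

For each fixed $y$, with probability at least $0.99$, we have $\|\zeta\|=O(\sqrt N)$ and at least $|V_1|/10$ of the $g_v$ exceed $1$. By Fubini's theorem and Markov's inequality, with probability at least $0.98$ both statements hold for a set of $y$ of measure at least $\tau/16$.

**Combine.** Take such a $y$, on the good event. Since $\lambda\in[0,1]$, we have $\sum_{v\in V_1}\chi_vg_v\ge3N/80$. Then
$$f(z)-\bar f(z)\ge\frac{3N\tau}{3200}-O\big(\sqrt{N/\Delta}+\varepsilon^2\sqrt N\big)=N\tau\Big(\frac3{3200}-O\big(\sqrt{b/N}+\varepsilon\big)\Big)\ge\frac{N\tau}{2000}.$$
The first step uses Eqs. (12)–(14) and Item 3, and the last step holds for large $C$.

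By Eq. (11), with probability at least $0.97$,
$$\|\widetilde\Psi-\Psi\|^2=\Omega(N^2\tau^3)=\Omega(\eta^2).\qquad∎$$

## E Fresh sketches

*Proof of Theorem 5.3.* **Upper bound.** Write $\|Y\|_*^2=\max_v\mathbb E\|Y_v\|^2$. If $Y$ is independent of $S$, the Gaussian fourth moment formula gives
$$\mathbb E\|(QY)_u\|^2=\frac1b\,\mathbb E\Big[\|w_u\|^2\sum_v\|Y_v\|^2+\|(WY)_u\|^2\Big]\le2\varepsilon^2\|Y\|_*^2.$$
Thus, for deterministic $\bar Y$ and $\varepsilon\le1$,
$$\|MY-W\bar Y\|_*\le3\|Y-\bar Y\|_*+2\varepsilon\|\bar Y\|_\infty.\tag{15}$$
Since $\Phi$ is $1$-Lipschitz, induction gives $\|x^l-\bar x^l\|_*=O(\varepsilon)$.

The quantity $\|\dot\Phi(x)-\dot\Phi(\bar x)\|^2$ is $2/\pi$ times the angle between $x$ and $\bar x$. By Eq. (1) it is $O(\|x-\bar x\|)$. Eq. (15) and the recursion for $\psi^l$ now give
$$\|\psi^l-\bar\psi^l\|_*=O\big(\|\psi^{l-1}-\bar\psi^{l-1}\|_*+\sqrt\varepsilon\big),$$
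which proves the bound.

**Lower bound.** Take disjoint cliques with sizes between $\Delta$ and $2\Delta$, and let every feature be the scalar $1$. Then all $\bar x^l_u$ have norm $1$.

Given the columns in the clique of $u$, the variable $x^1_u=\langle Sw_u,S\mathbf 1\rangle$ is Gaussian with standard deviation $\|Sw_u\|\sqrt{(N-d_u)/b}$. So $\mathbb E|x^1_u|=\Omega(\varepsilon)$.

All nodes in a clique have the same vectors, and each fresh $M$ has mean $W$. By Jensen's inequality, $\mathbb E\|x^l_u\|$ is nondecreasing in $l$. Pairing the last direct summand of $\widetilde\Psi-\Psi$ with the constant function $1$ gives
$$\mathbb E\|\widetilde\Psi-\Psi\|\ge\frac1{\sqrt\pi}\Big(\frac1N\sum_u\mathbb E\|x^T_u\|-1\Big)\ge c\varepsilon-1.\qquad∎$$
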